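\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\fk}{\mathfrak k}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A sharp one-point convexity threshold\\ for the Adam and MUON optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
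\maketitle

\begin{abstract}
\noindent
Gallon and Jentzen proved error bounds for momentum stochastic gradient descent (SGD) under a one-point convexity condition with an arbitrary constant $c>0$. We show that for Adam (with $\beta_1\le\beta_2$) and MUON (with exact orthogonalization) this condition has a threshold at $c=1/\sqrt2$. We consider learning rates $\Gamma n^{-\lambda}$ with $0<\lambda<1$, noise variance at most $\sigma^2$, and mini-batch size $J$. Above the threshold the limiting mean square error is at most $\sigma^2/((2c^2-1)J)$ in every dimension, without any continuity or gradient structure. This holds on time average in the Euclidean norm and for the last iterate in the $\ell^3$ or Schatten-$3$ norm. Below the threshold, in all large dimensions $d$, both methods can fail to converge on a smooth vector field without noise. Even for objectives with a dimension-independent smoothness constant, the worst-case limiting error then has the exact order $d\sigma^2/J$ for large $\sigma$.
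\end{abstract}

\tableofcontents

\section{Introduction}

Adam \cite{adam} and MUON \cite{muon} average past stochastic gradients, as momentum SGD does, and then normalize the average. This common core motivates the error analysis of momentum SGD by Gallon and Jentzen \cite{GJ}. They assume that the mean field $g$, which may be discontinuous and need not be a gradient, satisfies
\begin{equation}\label{eq:C}
\langle\theta-\vartheta,g(\theta)\rangle\ge c\max\{\|\theta-\vartheta\|^2,\|g(\theta)\|^2\}\qquad\text{for all }\theta .
\end{equation}
They also assume that the stochastic gradients have bounded second moments along the trajectory. For every $c>0$ they then bound the mean square error by $C(\exp(-n^{1-\lambda}/C)+J^{-1}n^{-\lambda})$.

We ask how far this result extends when the normalization is put back. Normalized methods are biased for fixed $J$, so the natural goal is a limiting error that vanishes with the variance of the mini-batch. For both methods the answer changes at $c=1/\sqrt2$. This is the value at which \eqref{eq:C} allows an angle of $45$ degrees between $g(\theta)$ and $\theta-\vartheta$.

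\subsection{Main result: Upper and lower error bounds for Adam and MUON}\label{sec:main}

The parameter space is $\cX=\R^d$ for Adam and $\cX=\R^{d\times d'}$ with $d\le d'$ for MUON. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm. We write $\|\cdot\|_p$ for the $\ell^p$ norm of the entries (Adam) or of the singular values (MUON). Thus $\|\theta\|_\infty\le\|\theta\|_3\le\|\theta\|$. Odd functions on $\R$ act on $\cX$ in the same way, so that $\sgn(\theta)$ is the polar factor when $\theta$ is a matrix.

A \emph{$(c,\sigma)$-problem} consists of points $\xi,\vartheta\in\cX$, i.i.d.\ random variables $U$ and $U_{n,j}$, $n,j\in\N$, and a measurable $\cX$-valued function $G$. We require that $g(\theta)=\E[G(\theta,U)]$ satisfies \eqref{eq:C} and that $\E[\|G(\theta,U)-g(\theta)\|^2]\le\sigma^2$ for all $\theta$.

The \emph{hyperparameters} are $\Gamma>0$, $\lambda\in(0,1)$, $\alpha\in[0,1)$ and, for Adam, $\beta\in[\alpha,1)$ and $\eps>0$. For MUON we put $\beta=\alpha$ and $\eps=0$. With $\gamma_n=\Gamma n^{-\lambda}$ and mini-batch size $J$, the iterates are
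\begin{equation}\label{eq:Theta}
\Theta_0=\xi,\qquad \Theta_n=\Theta_{n-1}-\gamma_nD_n,\qquad Y_n=\frac1J\sum_{j=1}^JG(\Theta_{n-1},U_{n,j}).
\end{equation}
Here $m_0=v_0=0$ and, with entrywise squares, roots, and quotients,
\begin{equation}\label{eq:D}
\begin{gathered}
m_n=\alpha m_{n-1}+(1-\alpha)Y_n,\qquad v_n=\beta v_{n-1}+(1-\beta)Y_n^2,\\
D_n=\frac{m_n/(1-\alpha^n)}{\eps+\sqrt{v_n/(1-\beta^n)}}\quad\text{(Adam)},\qquad D_n=\sgn(m_n)\quad\text{(MUON)}.
\end{gathered}
\end{equation}

\begin{theorem}[Adam and MUON]\label{thm:main}
Fix one of the two methods and its hyperparameters, and let $c\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $c>1/\sqrt2$, then for all $d,J$ and every $(c,\sigma)$-problem both
\begin{equation}\label{eq:errors}
\limsup_{n\to\infty}\E\bigl[\|\Theta_n-\vartheta\|_3^2\bigr]\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{\sum_{k=1}^n\gamma_k\E[\|\Theta_{k-1}-\vartheta\|^2]}{\sum_{k=1}^n\gamma_k}
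\end{equation}
are at most $\dfrac{\sigma^2}{(2c^2-1)J}$.
\item If $c<1/\sqrt2$, then there exist $d_0,L,\mathfrak c>0$, with $d_0$ and $L$ depending only on $c$, such that the following hold for all $d\ge d_0$ and $J\in\N$.
\begin{enumerate}[label=(\alph*)]
\item There is a $(c,0)$-problem with $g\in C^\infty$ and $L$-Lipschitz for which $(\Theta_n)$ is bounded and $\inf_n\|\Theta_n-\vartheta\|>0$.
\item For every sufficiently large $\sigma$ there is a $(c,\sigma)$-problem, in which $g$ is the $L$-Lipschitz gradient of a $C^\infty$ function, such that
\[
\Pp\Bigl(\inf_{n}\|\Theta_n-\vartheta\|_\infty^2\ge\mathfrak c\,\frac{d\sigma^2}{J}\Bigr)\ge\frac12 .
\]
\end{enumerate}
\item There is $\mathfrak C$, depending only on $\alpha$ and $\beta$, such that for all $d,J$ and every $(c,\sigma)$-problem in which $g$ is a Lipschitz gradient,
\[
\limsup_{n\to\infty}\E\bigl[\|\Theta_n-\vartheta\|^2\bigr]\le c^{-4}\bigl(\eps+\mathfrak C\sigma\sqrt{d/J}\bigr)^2 .
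\]
\end{enumerate}
\end{theorem}

The three items follow from Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower}, and Proposition~\ref{prop:smooth}, respectively.

The problem in (ii)(a) has no noise and a bounded trajectory, so it also meets the moment assumption of \cite{GJ}. Hence for every $c<1/\sqrt2$ the main theorem of \cite{GJ} becomes false when momentum SGD is replaced by Adam or MUON, and no mini-batch size restores convergence. Item (ii)(b) shows that the threshold also matters for the minimization of smooth functions. When $c$ crosses $1/\sqrt2$, the worst-case limiting error acquires a factor $d$, even in the maximum or operator norm. By (iii) this factor is optimal.

The constant in (i) cannot be improved in general. For MUON with $\alpha=0$ and $J=1$, Proposition~\ref{prop:sharp} shows that it is optimal for the second quantity in \eqref{eq:errors}, and that no finite constant works at $c=1/\sqrt2$. We do not decide the endpoint in the other cases.

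The upper bounds are asymptotic in $n$, and we do not treat weight decay or Newton--Schulz approximations. In (ii)(b) the objective is nonconvex, and the individual fields $G(\cdot,u)$ are not gradients. The required size of $\sigma$ depends on $c$, $d$, $J$, and the hyperparameters. By rescaling, one may instead prescribe $\sigma>0$ and multiply $\Gamma$ and $\eps$ by a small common factor.

\subsection{Literature review}

Strong error bounds for Adam are proved in \cite{DJ,DDJ}. In particular, \cite{DDJ} obtains an $L^p$ error of order $J^{-1}+\sqrt{\gamma_n}$ for smooth, strongly convex sample losses with bounded data. That dependence on $J$ is better than ours, but the assumptions are much stronger and the constants may depend on the dimension. Error bounds and non-convergence results for MUON appear in \cite{DoDJ}.

For smooth objectives, sign descent and MUON are usually analyzed with the objective as a Lyapunov function \cite{signsgd,TYZ}. The noise then enters through an $\ell^1$ or nuclear type norm, which can be as large as $\sqrt d\,\sigma$. Item (iii) is a version of this standard argument. Item (i) uses a cubic Lyapunov function instead. The dimension-dependent lower bounds in \cite{HPS,ZL} concern the complexity of reaching stationarity in the nuclear norm, whereas (ii)(b) concerns a permanent error in the operator norm.

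Non-convergence caused by rare large gradients goes back to \cite{RKK} for Adam and to \cite{KRSJ} for sign descent; see also \cite{HM}. In \cite{KRSJ} sign descent is also shown to stall on a nonsmooth convex function. This example is extended to MUON in \cite{PKCGG,LLZ}. To our knowledge, the threshold $1/\sqrt2$ and items (i) and (ii) are new.

We borrow several devices. The skewed noise in Section~\ref{sec:lower} follows \cite{RKK,KRSJ}, and Proposition~\ref{prop:sharp} is a randomized form of the stalling example in \cite{KRSJ}. The reduction of MUON to diagonal matrices is used in \cite{PKCGG}. The slowly varying cutoff in Lemma~\ref{lem:F} comes from \cite{GGIM}. Passing to a differential inclusion is a standard technique \cite{BHS}. As in \cite{GJ}, we absorb the memory of the optimizer by augmenting the Lyapunov function.

\subsection{Structure of this article}

Section~\ref{sec:lyap} develops the cubic Lyapunov recursion. Section~\ref{sec:upper} derives the upper bounds. Section~\ref{sec:lower} constructs the examples. Throughout we translate the problem so that $\vartheta=0$. We also use that \eqref{eq:C} implies $c\|\theta\|\le\|g(\theta)\|\le\|\theta\|/c$.

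\section{Mini-batch Adam and MUON: framework and Lyapunov analysis}\label{sec:lyap}

We first fix notation and prove deterministic inequalities that hold for arbitrary inputs $Y_n$. Expectations enter only in Subsection~\ref{sec:rec}.

\subsection{Adam and MUON framework}

\begin{setting}\label{set}
Fix one of the two methods and its hyperparameters. Let $(Y_n)_{n\in\N}\subseteq\cX$, and define $m_n,v_n,D_n$ by \eqref{eq:D}. Let $w_0=\bar v_0=0$ and
\[
w_n=\alpha w_{n-1}+(1-\alpha)Y_n^2,\qquad \bar v_n=\alpha\bar v_{n-1}+(1-\alpha)v_n .
\]
Let $u_n=m_n/(\eps+\sqrt{v_n})$ for Adam and $u_n=D_n$ for MUON. Put
\[
q=\frac{1+\sqrt\beta}2,\quad \kappa=\frac{\beta-\alpha}{(1-\alpha)(1-\beta)},\quad h(x)=x|x|+4\eps x,\quad V(\theta)=\tfrac13\|\theta\|_3^3+2\eps\|\theta\|^2 .
\]
For Adam let $\cL(v)=\int_0^v(\eps+\sqrt s)^{-2}\,ds$, so that $0\le\cL(v)\le\log(1+v/\eps^2)$.
\end{setting}

By Jensen's inequality, $m_n^2\le w_n$ entrywise.

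\begin{remark}[Explanation for Setting~\ref{set}]
Consider the flow $\dot\theta=-\sgn(g(\theta))$ in $\R^d$. The derivative of $\frac13\|\theta\|_3^3$ along it is at most $-\|\theta\|^2+2\sum_{i:\,\theta_ig_i\le0}\theta_i^2$. By \eqref{eq:C}, the last sum is at most $\|\theta-cg(\theta)\|^2\le(1-c^2)\|\theta\|^2$. This explains both the cubic function and the factor $2c^2-1$. The sequences $w_n$ and $\bar v_n$ serve to show that memory does not worsen this factor.
\end{remark}

\subsection{Memory, spectral, and correlation estimates}

\begin{lemma}\label{lem:scalar}
Assume Setting~\ref{set} with $\cX=\R$. There is $K\ge2$, depending only on $\alpha$ and $\beta$, such that the following hold for all $n\in\N$.
\begin{enumerate}[label=(\roman*)]
\item $|D_n|\le K$ and $|D_n-u_n|\le Kq^n$.
\item $\bigl|(|H|+\eps)D_n-H\bigr|\le K\sum_{j=1}^nq^{n-j}|Y_j-H|$ for every $H\in\R$.
\item $\Psi'(v_n)(w_n-v_n)\le\kappa\bigl(\Psi(\bar v_n)-\Psi(\bar v_{n-1})\bigr)$ for every concave $\Psi\in C^1([0,\infty))$.
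\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Item (i) is trivial for MUON. For Adam, $\alpha\le\beta$ gives $m_n^2\le w_n\le v_n/(1-\beta)$. Moreover, $D_n$ equals $u_n$ times a number in $[\sqrt{1-\beta^n},(1-\alpha^n)^{-1}]$. This proves (i).

For (ii) let $\hat m=m_n/(1-\alpha^n)$. Let $\hat s=\sqrt{v_n/(1-\beta^n)}$ for Adam and $\hat s=|\hat m|$ for MUON. The number $\hat m$ is a mean of the $Y_j$ with weights at most $\alpha^{n-j}$. For Adam, $\hat s$ is a quadratic mean with weights at most $\beta^{n-j}$. Hence $|\hat m-H|$ and $|\hat s-|H||$ are both at most $\sum_jq^{n-j}|Y_j-H|$. After enlarging $K$, item (ii) follows from
\[
(|H|+\eps)D_n-H=(\hat m-H)+D_n(|H|-\hat s).
\]

For (iii) put $\bar v_{-1}=0$. The sequences $w_n-v_n$ and $\frac{\beta-\alpha}{1-\beta}(v_n-\bar v_{n-1})$ both vanish at $n=0$ and solve $x_n=\alpha x_{n-1}+\frac{\beta-\alpha}{1-\beta}(v_n-v_{n-1})$. They therefore coincide. Using concavity twice, we get
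\[
\Psi'(v_n)(v_n-\bar v_{n-1})\le\Psi(v_n)-\Psi(\bar v_{n-1})\le\frac{\Psi(\bar v_n)-\Psi(\bar v_{n-1})}{1-\alpha}.
\]
Multiplying by $\frac{\beta-\alpha}{1-\beta}\ge0$ proves (iii).
\end{proof}

\begin{lemma}\label{lem:spectral}
Assume Setting~\ref{set} and let $\theta,\theta'\in\cX$. Then
\begin{equation}\label{eq:taylor}
|V(\theta')-V(\theta)-\langle h(\theta),\theta'-\theta\rangle|\le(\|\theta\|+\|\theta'\|+2\eps)\|\theta'-\theta\|^2 .
\end{equation}
In particular $\nabla V=h$. For MUON, in addition,
\begin{equation}\label{eq:polar}
\langle h(\theta),\sgn(\theta')\rangle\ge\|\theta\|^2-2\|\theta-\theta'\|^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
For scalars, \eqref{eq:taylor} is Taylor's formula, and summation gives it for vectors. For scalars $x,y$, inequality \eqref{eq:polar} reads $x|x|\sgn(y)\ge x^2-2(x-y)^2$. If $xy>0$, the left side equals $x^2$. Otherwise the right side is at most $-x^2$, while the left side is at least $-x^2$.

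For matrices we use the classical argument behind Klein's inequality. Let $\tilde\theta=\bigl(\begin{smallmatrix}0&\theta\\\theta^\top&0\end{smallmatrix}\bigr)$. Let $(x_i,e_i)$ and $(y_j,e_j')$ be orthonormal eigensystems of $\tilde\theta$ and $\tilde\theta'$, and put $\pi_{ij}=\frac12\langle e_i,e_j'\rangle^2$. The map $\theta\mapsto\tilde\theta$ commutes with odd functions. Hence for odd $\phi,\psi$,
\[
\langle\phi(\theta),\psi(\theta')\rangle=\sum_{i,j}\pi_{ij}\phi(x_i)\psi(y_j),\qquad
\langle\phi(\theta),\psi(\theta)\rangle=\sum_{i,j}\pi_{ij}\phi(x_i)\psi(x_i),
\]
and the second identity also holds with $\theta'$ and $y_j$. For MUON we have $V(\theta)=\frac13\langle h(\theta),\theta\rangle$. So both claims follow by summing the scalar inequalities at $(x_i,y_j)$ with the weights $\pi_{ij}$, using $|x_i|\le\|\theta\|$ and $|y_j|\le\|\theta'\|$.
\end{proof}

The next result extends \eqref{eq:polar} to both optimizers, up to a telescoping term.

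\begin{prop}\label{prop:path}
Assume Setting~\ref{set}. With $i$ running over all entries, define
\[
S_n(\theta)=\frac{\alpha}{1-\alpha}\sum_i(4\theta_im_{n,i}-2w_{n,i})+\kappa\sum_i\Bigl(\frac{\theta_i^2}2\cL(\bar v_{n,i})-\bar v_{n,i}\Bigr),
\]
where the second sum is omitted for MUON. Then for all $\theta\in\cX$ and $n\in\N$,
\[
\langle h(\theta),u_n\rangle\ge\|\theta\|^2-2\|\theta-Y_n\|^2-S_n(\theta)+S_{n-1}(\theta).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Consider first one coordinate of Adam and drop the indices. Write $x=\theta_i$, $s=\sqrt v$, $r=\eps+s$, and $\Psi(v)=\frac{x^2}2\cL(v)-v$. The function $\Psi$ is concave, with $\Psi'(v)=\frac{x^2}{2r^2}-1$. Since $m=ur$, $w\ge u^2r^2$, and $s\le r$,
\begin{align*}
&h(x)u-x^2+2(x^2-2xm+w)+\Psi'(v)(w-v)\\
&\qquad=(x|x|-4xs)u+\Bigl(1+\frac{x^2}{2r^2}\Bigr)w+s^2+x^2-\frac{x^2s^2}{2r^2}\\
&\qquad\ge(x|x|-4xs)u+\frac{1+u^2}2\,(x^2+2s^2)\ \ge\ 0 .
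\end{align*}
The last step uses $\bigl|x^2-4|x|s\bigr|\le x^2+2s^2$, which follows from $(|x|-s)^2\ge0$.

Summing over the coordinates and applying Lemma~\ref{lem:scalar}(iii), we obtain
\[
\langle h(\theta),u_n\rangle\ge\|\theta\|^2-2\sum_i(\theta_i^2-2\theta_im_{n,i}+w_{n,i})-\Delta_n,
\]
where $\Delta_n$ is the increment from $n-1$ to $n$ of the second term of $S_n(\theta)$. For MUON the same inequality holds with $\Delta_n=0$, by \eqref{eq:polar} and $m_n^2\le w_n$. It remains to insert
\[
m_n=Y_n-\tfrac\alpha{1-\alpha}(m_n-m_{n-1}),\qquad w_n=Y_n^2-\tfrac\alpha{1-\alpha}(w_n-w_{n-1}).\qedhere
\]
\end{proof}

\subsection{Augmented Lyapunov recursion}\label{sec:rec}

Here and in Section~\ref{sec:upper}, the constants $C$ and the $o(\cdot)$ terms are deterministic and may depend on all fixed data, including $d$. By Lemma~\ref{lem:scalar}(i) for Adam, and trivially for MUON, $\|\Theta_n-\Theta_{n-1}\|\le C\gamma_n$. Thus $\|\Theta_n\|\le C(n+1)$, and all expectations below are finite.

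Put $t_{j,n}=\sum_{k=j}^n\gamma_k$, so that $t_{j,n}\le C(n-j+1)^{1-\lambda}$. If $\phi>0$ and $\log\phi$ is Lipschitz, then
\begin{equation}\label{eq:slow}
e^{-Ct_{j,n}}\phi(\Theta_{j-1})\le\phi(\Theta_{n-1})\le e^{Ct_{j,n}}\phi(\Theta_{j-1})\qquad(1\le j\le n).
\end{equation}

\begin{prop}\label{prop:rec}
Consider a $(c,\sigma)$-problem with $c>1/\sqrt2$. Use Setting~\ref{set} with $Y_n/(2c)$ and $\eps/(2c)$ in place of $Y_n$ and $\eps$; this leaves $D_n$ unchanged. Put
\[
\ell=(1+V)^{1/3},\qquad Q(\theta)=1+\|\theta\|^2,\qquad\delta=1-\frac1{2c^2},\qquad r_*^2=\frac{\sigma^2}{(2c^2-1)J}.
\]
Let $(W,\omega)$ be either $(V,1)$ or $(e^{\mu\ell},\frac\mu3\ell^{-2}e^{\mu\ell})$ with $\mu>0$. Let $A_n=\E[W(\Theta_n)]$ and $\Lambda_n=\E[(\omega Q)(\Theta_n)]$. Then there are real numbers $b_n=o(\Lambda_n)$ such that
\[
A_n-b_n\le A_{n-1}-b_{n-1}-\delta\gamma_n\E\bigl[\omega(\Theta_{n-1})(\|\Theta_{n-1}\|^2-r_*^2)\bigr]+o(\gamma_n)\Lambda_{n-1}.
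\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
In this proof $Y_n$ and $\eps$ denote the rescaled quantities. We have $C^{-1}Q\le\ell^2\le CQ$ and $\|h\|\le CQ$. Hence $\ell$, $\log Q$, and $\log\omega$ are Lipschitz. Writing $W=\phi\circ V$, we have $\omega=\phi'\circ V$ and $|\phi''\circ V|\le C\omega/Q$. Taylor's formula for $\phi$, \eqref{eq:taylor}, and Lemma~\ref{lem:scalar}(i) give
\begin{equation}\label{eq:step}
W(\Theta_n)\le W(\Theta_{n-1})-\gamma_n\omega(\Theta_{n-1})\langle h(\Theta_{n-1}),u_n\rangle+C\gamma_n(\gamma_n+q^n)(\omega Q)(\Theta_{n-1}).
\end{equation}

\emph{The drift.} By \eqref{eq:C},
\[
\Bigl\|\theta-\frac{g(\theta)}{2c}\Bigr\|^2\le\|\theta\|^2-\frac1c\Bigl(1-\frac1{4c^2}\Bigr)\langle\theta,g(\theta)\rangle\le\frac{\|\theta\|^2}{4c^2}.
\]
Given $\Theta_{n-1}$, the vector $Y_n$ has mean $g(\Theta_{n-1})/(2c)$ and variance at most $\sigma^2/(4c^2J)$. Therefore
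\begin{equation}\label{eq:drift}
\E\bigl[\|\Theta_{n-1}\|^2-2\|\Theta_{n-1}-Y_n\|^2\bigm|\Theta_{n-1}\bigr]\ge\delta(\|\Theta_{n-1}\|^2-r_*^2).
\end{equation}
Put $b_n=\gamma_{n+1}\E[(\omega S_n)(\Theta_n)]$. In view of \eqref{eq:step}, \eqref{eq:drift}, and Proposition~\ref{prop:path}, it suffices to prove
\begin{equation}\label{eq:goal}
b_n=o(\Lambda_n)\qquad\text{and}\qquad\gamma_n\E[(\omega S_n)(\Theta_{n-1})]-b_n=o(\gamma_n)\Lambda_{n-1}.
\end{equation}

\emph{The telescoping term.} Let $T_n=\sum_{j=1}^nq^{n-j}\|Y_j\|^2$. All entries of $m_n^2$, $w_n$, and $\bar v_n$ are at most $CT_n$. For Adam, the inequality $1+v/\eps^2\le(1+Q/\eps^2)(1+v/Q)$ gives $Q\cL(v)\le Q\log(1+Q/\eps^2)+v$. On the segment from $\Theta_{n-1}$ to $\Theta_n$ we have $Q\le Cn^2$. So on this segment
\[
|\omega S_n|+\|\nabla(\omega S_n)\|\le C\log(n+1)\,\omega(\Theta_{n-1})\bigl(Q(\Theta_{n-1})+T_n\bigr).
\]
Next, $\E[\|Y_j\|^2\mid\Theta_{j-1}]\le CQ(\Theta_{j-1})$. Applying \eqref{eq:slow} first to $\omega$ and then to $\omega Q$ yields
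\[
\E[\omega(\Theta_{n-1})T_n]\le C\sum_{j=1}^nq^{n-j}e^{Ct_{j,n}}\Lambda_{n-1}\le C\Lambda_{n-1}.
\]
Hence $|b_n|\le C\gamma_n\log(n+1)\Lambda_{n-1}$, where $\Lambda_{n-1}\le C\Lambda_n$. The difference in \eqref{eq:goal} is at most $C(\gamma_n^2+\gamma_n-\gamma_{n+1})\log(n+1)\Lambda_{n-1}$ in absolute value. This proves \eqref{eq:goal}.
\end{proof}

\section{Strong error bounds}\label{sec:upper}

We treat the case $c>1/\sqrt2$ in Subsection~\ref{sec:free} and Lipschitz gradients in Subsection~\ref{sec:smooth}. In both cases the following lemma yields the bound for the last iterate.

\begin{lemma}\label{lem:last}
Let $\ell,\nu\colon\cX\to\R$ be continuous and let $a,r>0$. Assume that $\ell(\theta)\ge a\|\theta\|$ for all $\theta$ and that $\nu_0=\inf_{\|\theta\|\ge r}\nu(\theta)>0$. Assume that for every $\mu>0$ the numbers $A_n=\E[e^{\mu\ell(\Theta_n)}]$ satisfy, with some $b_n=o(A_n)$,
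\[
A_n-b_n\le A_{n-1}-b_{n-1}-\mu\gamma_n\E[(e^{\mu\ell}\nu)(\Theta_{n-1})]+o(\gamma_n)A_{n-1}.
\]
Then $\E[\|\Theta_n\|^21_{\{\ell(\Theta_n)\ge s\}}]\to0$ for every $s>\ell_r:=\max_{\|\theta\|\le r}\ell(\theta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
With $C_0=\nu_0+\max_{\|\theta\|\le r}|\nu(\theta)|$ we have $e^{\mu\ell}\nu\ge\nu_0e^{\mu\ell}-C_0e^{\mu\ell_r}$. Thus for large $n$,
\[
A_n-b_n\le\bigl(1-\tfrac12\mu\nu_0\gamma_n\bigr)(A_{n-1}-b_{n-1})+\mu\gamma_nC_0e^{\mu\ell_r}.
\]
Since $\sum_n\gamma_n=\infty$, it follows that $\limsup_nA_n\le2C_0e^{\mu\ell_r}/\nu_0$. For $\mu\ge2/s$ we have $\ell^21_{\{\ell\ge s\}}\le s^2e^{\mu(\ell-s)}$. The limit superior of the expectations in the claim is therefore at most $2C_0s^2a^{-2}\nu_0^{-1}e^{-\mu(s-\ell_r)}$. Let $\mu\to\infty$.
\end{proof}

\subsection{Dimension-free bounds above the threshold}\label{sec:free}

\begin{theorem}\label{thm:upper}
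For both methods and every $(c,\sigma)$-problem with $c>1/\sqrt2$, the two quantities in \eqref{eq:errors} are at most $r_*^2=\sigma^2/((2c^2-1)J)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Proposition~\ref{prop:rec} with $W=V$. Then $\Lambda_n=1+\E[\|\Theta_n\|^2]\le C(1+A_n)$, so $A_n-b_n$ is bounded below. Summing the recursion gives
\[
\sum_{k=1}^n\gamma_k(\delta-o(1))\E[\|\Theta_{k-1}\|^2]\le C+\sum_{k=1}^n\gamma_k(\delta r_*^2+o(1)),
\]
where $o(1)$ refers to $k\to\infty$. Since $\sum_k\gamma_k=\infty$, this bounds the second quantity.

Now take $W=e^{\mu\ell}$, so that $\Lambda_n\le CA_n$. Let $r'>r>r_*$. Lemma~\ref{lem:last} applies with $\nu(\theta)=\delta(\|\theta\|^2-r_*^2)/(3\ell(\theta)^2)$. With the rescaled $\eps$ and $\Phi(s)=s^3/3+2\eps s^2$ we have
\[
\Phi(\|\theta\|_3)\le V(\theta)\le\Phi(\|\theta\|).
\]
Hence $\|\theta\|_3\ge r'$ implies $\ell(\theta)\ge(1+\Phi(r'))^{1/3}>\ell_r$. The lemma gives $\limsup_n\E[\|\Theta_n\|_3^2]\le r'^2$. Let $r'\downarrow r_*$.
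\end{proof}

\begin{remark}
For $W=V$ the proof uses the variance only through unconditional expectations. The time-averaged bound therefore needs only $\sup_n\E[\|G(\Theta_n,U)-g(\Theta_n)\|^2]\le\sigma^2$. In particular, it holds under a moment assumption along the trajectory as in \cite{GJ}.
\end{remark}

\subsection{Lipschitz gradients}\label{sec:smooth}

\begin{prop}\label{prop:smooth}
Item (iii) of Theorem~\ref{thm:main} holds with $\mathfrak C=K/(1-q)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
For every $H\in\cX$,
\begin{equation}\label{eq:descent}
\langle H,D_n\rangle\ge\|H\|-\eps-K\sqrt d\sum_{j=1}^nq^{n-j}\|Y_j-H\|.
\end{equation}
For Adam this follows from Lemma~\ref{lem:scalar}(ii) and $\sum_iH_i^2/(|H_i|+\eps)\ge\|H\|^2/(\|H\|+\eps)\ge\|H\|-\eps$. For MUON it follows from $\langle H,\sgn(\hat m)\rangle\ge\|H\|_1-2\|H-\hat m\|_1$ with $\hat m=m_n/(1-\alpha^n)$.

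Write $g=\nabla f$ with $f(0)=0$. Integration along rays gives $c\|\theta\|^2/2\le f(\theta)\le\|\theta\|^2/(2c)$. The function $\ell=\sqrt{1+f}$ has a bounded Lipschitz gradient. With $W=e^{\mu\ell}$ and $\omega=\mu W/(2\ell)$ we thus have
\[
W(\Theta_n)\le(1+C\gamma_n^2)W(\Theta_{n-1})-\gamma_n\omega(\Theta_{n-1})\langle g(\Theta_{n-1}),D_n\rangle .
\]
By \eqref{eq:slow} and the Lipschitz continuity of $g$,
\[
\E\bigl[\omega(\Theta_{n-1})\|Y_j-g(\Theta_{n-1})\|\bigr]\le\bigl(e^{Ct_{j,n}}\sigma/\sqrt J+Ct_{j,n}\bigr)\E[\omega(\Theta_{n-1})].
\]
For fixed $l$ we have $t_{n-l,n}\to0$. By dominated convergence, the factors in parentheses, summed with the weights $q^{n-j}$, tend to $\sigma/((1-q)\sqrt J)$.

Let $r_1=(\eps+\mathfrak C\sigma\sqrt{d/J})/c$. By \eqref{eq:descent}, Lemma~\ref{lem:last} applies with $b_n=0$, $\nu(\theta)=c(\|\theta\|-r_1)/(2\ell(\theta))$, and any $r>r_1$. If $\|\theta\|\ge r'>r/c$, then $\ell(\theta)\ge(1+cr'^2/2)^{1/2}>\ell_r$. Hence $\limsup_n\E[\|\Theta_n\|^2]\le r_1^2/c^2$.
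\end{proof}

\section{Lower error bounds and non-convergence}\label{sec:lower}

Below the threshold, \eqref{eq:C} allows more than half of a group of equally large coordinates to feel no force towards zero. We let an oscillator switch these coordinates cyclically, so that none of them makes net progress. Each of the two oscillator variables is spread over about $d/2$ entries. Normalization then makes the oscillator faster than the other coordinates by a factor of order $\sqrt d$. As a result, noise of relative size $d^{-1/2}$ suffices to drive it. We begin with the only probabilistic estimate that we need.

\begin{lemma}\label{lem:hoeff}
Let $(\zeta_n)$ be bounded, centered, i.i.d.\ real random variables, let $\eta>0$ and $\lambda\in(0,1)$, and let $\tau_n=\tau_1n^{-\lambda}$. As $\tau_1\downarrow0$, with probability tending to one,
\[
\sum_{k=m}^n\tau_k\zeta_k\le\eta\Bigl(1+\sum_{k=m}^n\tau_k\Bigr)\qquad\text{for all }1\le m\le n .
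\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hoeff}]
Let $|\zeta_n|\le A$ and $t=\sum_{k=m}^n\tau_k$. Then $\sum_{k=m}^n\tau_k^2\le\tau_mt$. Also $t\ge\tau_m(n-m+1)^{1-\lambda}$, since $n/m\le n-m+1$. By Hoeffding's inequality, the pair $(m,n)$ violates the bound with probability at most
\[
\exp\Bigl(-\frac{\eta^2(1+t)^2}{2A^2\tau_mt}\Bigr)\le\exp\Bigl(-\frac{\eta^2}{2A^2}\Bigl[\frac{m^\lambda}{\tau_1}+(n-m+1)^{1-\lambda}\Bigr]\Bigr).
\]
The sum over all $m\le n$ tends to zero with $\tau_1$.
\end{proof}

In Subsections~\ref{sec:osc}--\ref{sec:discrete} we fix $0<c<c'<1/\sqrt2$. We also fix $M\in\N$ such that $N=2M+3$ satisfies $M/N>c'^2$.

\subsection{An oscillator for the sign flow}\label{sec:osc}

For $z\in\R^2$ let $\rho(z)=|z_1|+|z_2|$. Define the phase $\varphi\colon\R^2\setminus\{0\}\to\R/4\mathbb Z$ by $\varphi(1,0)=0$ and $d\varphi=(z_1\,dz_2-z_2\,dz_1)/\rho^2$. It is a $C^1$ function of the polar angle and increases by one in each quadrant. We use the van der Pol type field
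\[
\fk(z)=(z_2+\psi(z_1),\,-z_1),\qquad\psi(s)=s(s^2-1)/10,
\]
and, for $1\le i\le N$, the open sets
\begin{align*}
\cW_i&=\bigl\{z:|\rho(z)-1|<\tfrac12,\ \varphi(z)\notin[4(i-M)/N,\,4(i+1)/N]\bigr\},\\
\cO&=\bigl\{(y,z)\in\R^N\times\R^2:\|y\|_\infty<12,\ |\rho(z)-1|<\tfrac12\bigr\}.
\end{align*}
The set $\cW_i$ covers a phase arc of length $4(M+2)/N$, and the remaining arc has length $4(M+1)/N$.

A path $(y,z)\colon[0,t_0]\to\cO$ is \emph{admissible} if every coordinate is $1$-Lipschitz and, at almost all times,
\[
\dot z_j=-\sgn\fk_j(z)\ \text{ if }\fk_j(z)\ne0,\qquad\dot y_i=-\sgn y_i\ \text{ if }y_i\ne0\text{ and }z\in\cW_i .
\]

\begin{lemma}\label{lem:osc}
Let $T=30N$. There is $\delta_0\in(0,\frac1{10}]$ such that the set $\cK=\{\|y\|_\infty\le6,\ |\rho-1|\le\delta_0\}$ has the following property. Every admissible path that starts in $\cK$ satisfies $\|y\|_\infty\le11$ and $|\rho-1|\le\delta_0$ at all times. If $t_0\ge T$, then it lies in the interior of $\cK$ at time $T$.
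\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
In $\cO$ we have $|z_1|<\frac32$. Hence $|\psi'(z_1)|<1$ and $|\psi(z_1)|\le\frac38\bigl||z_1|-1\bigr|$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. When $z_1=0$ we have $\fk_1\ne0$, and so $|\dot z_1|=1$ at almost all such times. They therefore form a null set. It follows that $|\dot z_2|=1$ and $\frac d{dt}\fk_1=\dot z_2+\psi'(z_1)\dot z_1\ne0$ almost everywhere. Thus, at almost all times, $z_1z_2\fk_1\ne0$ and $\dot z=(-\sgn\fk_1,\sgn z_1)$.

If $z_2\fk_1>0$, this gives $\dot\rho=0$ and $\dot\varphi=1/\rho$. If $z_2\fk_1<0$, then $z_2$ lies strictly between $0$ and $-\psi(z_1)$. In that case $\rho-1$ has the sign of $|z_1|-1$, we have $|z_2|\le|\rho-1|$, and
\[
\dot\rho=2\sgn(z_1z_2)=-2\sgn(\rho-1),\qquad\dot\varphi=(\rho-2|z_2|)/\rho^2 .
\]
So $|\rho-1|$ is nonincreasing, and $\dot\varphi=1+O(\delta_0)$ uniformly. Choose $\delta_0$ so small that every full revolution takes time at most $5$ and spends at least $1/N$ more time inside each $\cW_i$ than outside it.

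Suppose that $|\rho-1|=\delta_0$ throughout $[0,T]$. At some time in $(0,T)$ we have $z=(\rho,0)$. There $\fk_1\ne0$ and $z_2$ changes sign. Hence $z_2\fk_1<0$ on a time interval, on which $|\rho-1|$ decreases strictly. This contradiction shows that $|\rho-1|<\delta_0$ at time $T$.

Finally, $\frac d{dt}|y_i|\le1-2\cdot1_{\cW_i}(z)$ almost everywhere on $\{y_i\ne0\}$. If $y_i$ has no zero in $(s,t]$, it follows that $|y_i(t)|\le|y_i(s)|+5-\lfloor(t-s)/5\rfloor/N$. Take for $s$ the last zero of $y_i$ in $[0,t]$, or $s=0$ if there is none. This gives
\[
|y_i(t)|\le\max\{5,\ 11-\lfloor t/5\rfloor/N\},
\]
which proves the claims about $y$.
\end{proof}

\subsection{Construction of the objective function}

Let $\one=(1,\dots,1)\in\R^N$. Cover $\R^2$ by the open set $\{|\rho-1|>\frac12\}$ and the open sectors $\{0<\rho<2,\ \operatorname{dist}(\varphi,4j/N)<4/N\}$, $1\le j\le N$. Let $\phi_0,\phi_1,\dots,\phi_N$ be a subordinate smooth partition of unity. Let $I_j\in\R^N$ be the indicator vector of $\{j,\dots,j+M-1\}$ modulo $N$, and put
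\[
a(z)=\phi_0(z)\one+\sqrt{N/M}\sum_{j=1}^N\phi_j(z)I_j .
\]
Then $a_i=0$ on $\cW_i$, and $a=\one$ where $\rho\ge2$. The vector $\one$ and all values of $a$ lie in the compact convex set
\[
\mathcal A=\{b\in\R^N:\|b\|^2\le N,\ \langle b,\one\rangle\ge\sqrt{MN}\}.
\]
We write $a'$ for the Jacobian of $a$.

\begin{lemma}\label{lem:F}
There are $B\ge2$, $r_0\in(0,1)$, and $F\in C^\infty(\R^{N+2})$ with the following properties. The function $F$ equals $\frac12\|\cdot\|^2$ outside a compact set, $\nabla F$ satisfies \eqref{eq:C} with the constant $c'$, and
\begin{equation}\label{eq:gradF}
\nabla F(B\one+x,z)=\bigl(x+Ba(z),\ Ba'(z)^\top x\bigr)\qquad\text{if }\|x\|_\infty\le r_0,\ \rho(z)\le2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Let $\zeta\in C_c^\infty(\R^{N+2})$ equal $1$ near $\{\|x\|_\infty\le1,\ \rho\le2\}$. Let $\chi_0\colon\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For $\eta\in(0,1)$ put $\chi(x)=\chi_0((\|x\|/\eta)^\eta)$. This function is smooth, equals $1$ near $0$, vanishes for $\|x\|\ge\eta$, and satisfies $\|x\|\,\|\nabla\chi(x)\|\le\eta\sup|\chi_0'|$. Define
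\[
F(B\one+x,z)=\tfrac12\|B\one+x\|^2+\tfrac12(1-\zeta(x,z))\|z\|^2+B\chi(x)\langle a(z)-\one,x\rangle .
\]
Then \eqref{eq:gradF} holds for small $r_0$. For $(x,z)$ outside the support of $\zeta$, the field $\nabla F$ is the identity. On that support we have, uniformly,
\begin{align*}
B^{-1}(B\one+x,z)&=(\one,0)+O(1/B),\\
B^{-1}\nabla F(B\one+x,z)&=(b,0)+O(\eta+1/B),
\end{align*}
where $b=(1-\chi(x))\one+\chi(x)a(z)\in\mathcal A$. Every $b\in\mathcal A$ satisfies
\[
\langle\one,b\rangle\ge\sqrt{MN}>c'N=c'\max\{\|\one\|^2,\|b\|^2\}.
\]
Since \eqref{eq:C} is homogeneous in the pair $(\theta,g(\theta))$, it holds once $\eta$ and $1/B$ are small.
\end{proof}

We now embed $F$ in $\cX$. Let $R>0$ and $P=\lfloor(d-N)/2\rfloor\ge1$. Let $\iota\colon\R^{N+2}\to\cX$ be the linear isometry that sends $(x,z)$ to the vector, or the diagonal matrix, with entries
\[
x_1,\dots,x_N,\ \underbrace{z_1/\sqrt P,\dots,z_1/\sqrt P}_{P},\ \underbrace{z_2/\sqrt P,\dots,z_2/\sqrt P}_{P},
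\]
followed by a zero if necessary. Define coordinates $X(\theta)=(y,z)$ by $\iota^*\theta=R(B\one+y/\sqrt P,z)$.

Fix $e\in C_c^\infty(\R^{N+2},\R^2)$, supported in $\{\|y\|_\infty\le13\}$, such that $e(y,z)=Ba'(z)^\top y-\fk(z)$ on $\cO$. Let $\bar e=\sup\|e\|>0$, and put
\[
f(\theta)=R^2F(\iota^*\theta/R)+\tfrac12\|\theta-\iota\iota^*\theta\|^2,\qquad\Xi(\theta)=\frac R{\sqrt P}\,\iota\bigl(0,e(X(\theta))\bigr).
\]
Condition \eqref{eq:C} is preserved by this scaling and by orthogonal sums. So $\nabla f$ satisfies it with the constant $c'$. Since $X$ is $\sqrt P/R$-Lipschitz, the fields $\nabla f$ and $\nabla f-\Xi$ are $L$-Lipschitz for some $L$ independent of $d$ and $R$.

If $13/\sqrt P\le r_0$, then $\|\theta\|\ge R$ on the support of $\Xi$, and hence $\|\Xi(\theta)\|\le\bar e\|\theta\|/\sqrt P$ everywhere. Because $c<c'$, we can therefore fix $d_0$, depending only on $c$, such that for all $d\ge d_0$ and $R>0$,
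\[
P\ge d/4,\qquad13/\sqrt P\le r_0,\qquad\text{and $\nabla f-\Xi$ satisfies \eqref{eq:C} with the constant $c$.}
\]

\subsection{Lower bounds below the threshold}\label{sec:discrete}

The next proposition is deterministic. The integer $Z_n$ will count the rare large samples in the $n$th mini-batch.

\begin{prop}\label{prop:trap}
Fix one of the methods and its hyperparameters. There is $p\in(0,1)$ with the following property. Let $d\ge d_0$, $J\in\N$, $R\ge PJ/p$, and $\tau_n=\sqrt P\gamma_n/R$. Let $Z_n\in\{0,\dots,J\}$ satisfy
\begin{equation}\label{eq:good}
\sum_{k=m}^n\tau_kZ_k\le p+2p\sum_{k=m}^n\tau_k\qquad\text{for all }1\le m\le n .
\end{equation}
Run the method from $\xi=R\,\iota(B\one,(1,0))$ with the inputs
\begin{equation}\label{eq:inputs}
Y_n=\nabla f(\Theta_{n-1})+(Z_n/p-1)\,\Xi(\Theta_{n-1}).
\end{equation}
Then $(\Theta_n)$ is bounded and $\|\Theta_n\|_\infty\ge R$ for all $n$.
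\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
In this proof $C$ depends only on $c$ and the hyperparameters.

\emph{Step 1: reduction.} On diagonal matrices, $\sgn$ acts entrywise. Equal inputs produce equal directions, and zero inputs produce zero directions. So for both methods $\Theta_n$ stays in the range of $\iota$, and $X_n=X(\Theta_n)$ satisfies
\[
X_{n,i}=X_{n-1,i}-\tau_n\mathsf D_{n,i}\qquad(1\le i\le N+2).
\]
Here $\mathsf D_{n,i}$ is the direction of the scalar method in any entry that belongs to coordinate $i$. It suffices to show that $X_n\in\cO$ for all $n$, because the first entry of $\Theta_n$ is then at least $R(B-1)\ge R$.

Let $H(y,z)=(y+\sqrt PBa(z),\fk(z))$. This map is $C\sqrt P$-Lipschitz on $\cO$. If $X_{n-1}\in\cO$, then by \eqref{eq:gradF} the scalar inputs at step $n$ are
\begin{equation}\label{eq:scalarinputs}
\frac R{\sqrt P}H_i(X_{n-1})\quad(i\le N),\qquad\frac RP\Bigl(H_i(X_{n-1})+\frac{Z_n}p\,e_{i-N}(X_{n-1})\Bigr)\quad(i>N).
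\end{equation}
From $R\ge PJ/p$ we get $P/R\le p$, $\sqrt P\tau_1\le\Gamma p$, and $\tau_1\le\Gamma/\sqrt R$. In Steps 2 and 3 we assume that $X_0,\dots,X_{n-1}\in\cO$, and we let $1\le m\le n$ and $t=\sum_{k=m}^n\tau_k$.

\emph{Step 2: speed.} We claim that
\begin{equation}\label{eq:speed}
\sum_{k=m}^n\tau_k|\mathsf D_{k,i}|\le t+C\,\frac{1+\log R}{\sqrt R}.
\end{equation}
This is trivial for MUON. For Adam, Lemma~\ref{lem:scalar}(iii) gives in each entry
\[
u_k^2\le\cL'(v_k)w_k\le1+\kappa\bigl(\cL(\bar v_k)-\cL(\bar v_{k-1})\bigr).
\]
The inputs \eqref{eq:scalarinputs} are bounded by $CR^2$, so $0\le\cL(\bar v_k)\le C(1+\log R)$. Since $(\tau_k)$ decreases, summation by parts yields $\sum_{k=m}^n\tau_ku_k^2\le t+C\tau_1(1+\log R)$. Now \eqref{eq:speed} follows from $|\mathsf D_{k,i}|\le(1+u_k^2)/2+Kq^k$.

\emph{Step 3: direction.} Suppose that $|H_i(X_{k-1})|\ge\eta$ for $m\le k\le n$, where $\eta\in(0,1]$. We apply Lemma~\ref{lem:scalar}(ii), taking as reference value the input \eqref{eq:scalarinputs} at step $k$ with $Z_k$ replaced by $0$. Since $|H_i(X_{j-1})-H_i(X_{k-1})|\le Cp(k-j)$ for $j\le k$, and $|\mathsf D_{k,i}|\le K$, we obtain
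\begin{align*}
|\mathsf D_{k,i}-\sgn H_i(X_{k-1})|&\le\frac C\eta\Bigl(p+\min\Bigl\{1,\sum_{l=0}^{k-1}q^lZ_{k-l}/p\Bigr\}\Bigr)\\
&\le\frac C\eta\Bigl(p+\frac1{\sqrt p}\sum_{l=0}^{k-1}q^{l/2}Z_{k-l}\Bigr).
\end{align*}
The second inequality uses $\min\{1,\sum_ls_l\}\le\sum_l\sqrt{s_l}$ and $\sqrt{Z_j}\le Z_j$. Put $Z_j=0$ for $j\le0$. By \eqref{eq:good} and the monotonicity of $(\tau_k)$, we have $\sum_{k=m}^n\tau_kZ_{k-l}\le p+2p(t+l\tau_1)$. Hence
\begin{equation}\label{eq:direction}
\sum_{k=m}^n\tau_k\,|\mathsf D_{k,i}-\sgn H_i(X_{k-1})|\le C\eta^{-1}\sqrt p\,(1+t).
\end{equation}

\emph{Step 4: return to $\cK$.} We claim that the following holds for all small $p$, uniformly in the other data. Suppose that $X_0,\dots,X_m\in\cO$ and $X_m\in\cK$. Let $n$ be the first index with $\tau_{m+1}+\dots+\tau_n\ge T$. Then $X_m,\dots,X_n\in\cO$ and $X_n\in\cK$. Since $X_0\in\cK$, this claim proves the proposition by induction.

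If the claim fails, there is a sequence of counterexamples with $p\to0$. Along it, $R\to\infty$ and $\tau_1\to0$. Interpolate $X_m,X_{m+1},\dots$ linearly with time steps $\tau_{m+1},\tau_{m+2},\dots$. The resulting paths start in $\cK$ and have $K$-Lipschitz coordinates. A subsequence therefore converges locally uniformly to a path $(y,z)$ on $[0,\infty)$ that starts in $\cK$.

Suppose that the limit stays in $\cO$ on $[0,t_0]$. Then so do all late members of the subsequence, and Steps 2 and 3 apply to them. By \eqref{eq:speed}, the coordinates of the limit are $1$-Lipschitz on $[0,t_0]$.

Consider a time at which $\fk_j(z)\ne0$, or at which $y_i\ne0$ and $z\in\cW_i$. Near that point of $\cO$, the corresponding component of $H$ equals $\fk_j(z)$ or $y_i$, whatever the value of $P$. It has constant sign there and is bounded away from zero. By \eqref{eq:direction}, the limit has the slope required of an admissible path near that time.

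Thus the limit is admissible on $[0,t_0]$. By Lemma~\ref{lem:osc} it remains in a compact subset of $\cO$ that does not depend on $t_0$, so it never leaves $\cO$. By the same lemma, it lies in the interior of $\cK$ at time $T$. Locally uniform convergence and $\tau_1\to0$ now contradict the choice of the counterexamples.
\end{proof}

\begin{theorem}\label{thm:lower}
Item (ii) of Theorem~\ref{thm:main} holds with $d_0$ and $L$ as above and $\mathfrak c=p/(4\bar e^2)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts we take $\xi$ as in Proposition~\ref{prop:trap}. For (a) let $R=P/p$ and $G(\theta,u)=\nabla f(\theta)-\Xi(\theta)$. This is a $(c,0)$-problem whose trajectory does not depend on $J$. The proposition applies with $J=1$ and $Z_n=0$.

For (b) let $U\in\{0,1\}$ satisfy $\Pp(U=1)=p/J$, and put
\[
G(\theta,u)=\nabla f(\theta)+(Ju/p-1)\,\Xi(\theta),\qquad R^2=\frac{pP\sigma^2}{J\bar e^2}\ge\mathfrak c\,\frac{d\sigma^2}J .
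\]
The mean of $G(\theta,U)$ is $\nabla f(\theta)$, and its variance is at most $(J/p)R^2\bar e^2/P=\sigma^2$. The mini-batch averages have the form \eqref{eq:inputs} with $Z_n=\sum_{j=1}^JU_{n,j}$, and $\E[Z_n]=p$. For large $\sigma$ we have $R\ge PJ/p$. By Lemma~\ref{lem:hoeff} with $\zeta_n=Z_n-p$ and $\eta=p$, condition \eqref{eq:good} holds with probability at least $\frac12$ for large $\sigma$. On that event Proposition~\ref{prop:trap} applies.
\end{proof}

\subsection{Optimality of the constant and the critical case}

\begin{prop}\label{prop:sharp}
Consider MUON with $\alpha=0$, $J=1$, and $d\ge2$. Let $c\in[1/\sqrt2,1)$, and let $A>0$ satisfy $(2c^2-1)A<1$. Then for every sufficiently large $\sigma$ there is a $(c,\sigma)$-problem with $\inf_n\E[\|\Theta_n-\vartheta\|^2]\ge A\sigma^2$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose $b>1$ and then $\eta>0$ such that $b(1-\eta)>1+\eta$ and such that $A'=(1+\eta^2)(c^2b^2+c^2-1)$ satisfies $AA'<1$. Note that $A'>0$, and define $R>0$ by $\sigma^2=2R^2A'$. Let $U\in\{-1,1\}$ have mean $\bar u=\sqrt{1-c^2}/(cb)\in(0,1)$.

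Let $\mathcal I$ be the segment of matrices $\theta=R\diag(1+s,1-s,0,\dots)$ with $|s|\le\eta$. For such $\theta$ put $\theta^\perp=R\diag(1-s,-1-s,0,\dots)$. Let $\varsigma(s)=1$ for $s\ge0$ and $\varsigma(s)=-1$ otherwise. Define
\[
G(\theta,u)=c\bigl(\theta+b\,u\,\varsigma(s)\theta^\perp\bigr)\quad\text{for }\theta\in\mathcal I,\qquad G(\theta,u)=\theta\quad\text{for }\theta\notin\mathcal I .
\]
On $\mathcal I$ we have $g(\theta)=c\theta+\varsigma(s)\sqrt{1-c^2}\,\theta^\perp$, so \eqref{eq:C} holds with equality. The variance there is $(c^2b^2+c^2-1)\|\theta\|^2\le\sigma^2$. With the initial point $s_0=0$, this is a $(c,\sigma)$-problem.

While $\Theta_{n-1}\in\mathcal I$, the choice of $\eta$ gives $D_n=\varsigma(s_{n-1})U_{n,1}\diag(1,-1,0,\dots)$. So $\Theta_n$ lies on the line through $\mathcal I$, and with $\tau_n=\gamma_n/R$,
\[
|s_n|=\bigl||s_{n-1}|-\tau_nU_{n,1}\bigr|\le\max\{\tau_1,\ |s_{n-1}|-\tau_nU_{n,1}\}.
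\]
Apply Lemma~\ref{lem:hoeff} to $\zeta_n=\bar u-U_{n,1}$ with $\min\{\bar u,\eta/2\}$ in place of $\eta$. As $\sigma\to\infty$, with probability tending to one, $-\sum_{k=m}^n\tau_kU_{k,1}\le\eta/2$ for all $m\le n$. On this event, and once $\tau_1\le\eta/2$, induction gives $|s_n|\le\tau_1+\eta/2\le\eta$ for all $n$. Then $\|\Theta_n\|^2\ge2R^2=\sigma^2/A'$ for all $n$. Since $1/A'>A$, the claim follows.
\end{proof}

\end{document}
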